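# Optimal Near-Bayesian Sample Complexity for POMDP-lite

Claude

*Autonomous unpublished manuscript*

**Abstract.** A POMDP-lite is a partially observable Markov decision process whose hidden variables stay fixed or move deterministically. Chen, Frazzoli, Hsu and Lee bounded the number of steps in which an online algorithm for this model falls short of the Bayes-optimal policy. Their bound needs a monotonicity assumption, grows with the number of states, and gives no polynomial guarantee when the hidden variables move. We give a polynomial-time algorithm that, with probability $1-\delta$, is $\epsilon$-close to the Bayes-optimal policy in all but
$$O\!\left(\frac{K\ln(eN)}{\epsilon^2(1-\gamma)^3}\,\ln\frac2\delta\right)$$
steps. Here $N$ counts the values of the fixed hidden variables, and $K$ counts the initial values of the moving ones. The prior is arbitrary. The reward may depend on the fixed hidden variables and need not be observed. Under the randomized exponential time hypothesis, at constant confidence, no polynomial-time agent improves this bound by more than a constant factor. Under the same hypothesis, no polynomial bound is possible if an unobserved reward may depend on the moving variables.

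## I. Introduction

A robot often has to act before it knows everything that matters to its task. The partially observable Markov decision process (POMDP) [2] specifies how it should weigh sensing against acting, but computing the best policy is PSPACE-hard [3]. Chen et al. [1] proposed *POMDP-lite*, in which all uncertainty about the hidden variables is uncertainty about their initial values. Such variables play three roles.

- *Fixed parameters* affect motion or sensing, as the mass of a payload does.
- *Fixed goals* affect a reward that the robot may never see, as a user's preference does.
- *Moving variables* respond predictably to actions from an unknown start, as the internal mode of a device does.

An efficient agent cannot always match the Bayes-optimal policy, so we count its *mistakes*: the steps at which its value is more than $\epsilon$ below the Bayes-optimal value. The main theorem of [1] bounds this number, for an algorithm that adds an exploration bonus to the mean Markov decision process (MDP), by
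$$O\!\left(\frac{\sum_{s,a}\zeta(s,a)}{\epsilon(1-\gamma)^3}\ln\frac1\delta\,\ln\frac1{\epsilon(1-\gamma)}\right).\tag{1}$$
Here $\zeta(s,a)$ is the number of visits after which the bonus of $(s,a)$ is below $\epsilon(1-\gamma)$. Among discrete priors, $\zeta$ is bounded there only for deterministic MDPs. The theorem also assumes that the bonus never increases.

The Tiger problem [2] shows how restrictive this assumption is. The bonus for listening is proportional to $b(\text{left})\,b(\text{right})$. It falls when the agent hears the tiger on the left, and rises again if the agent then hears it on the right. Moving variables cause a separate difficulty. They are handled in [1] by appending the history to the state, after which the sum in (1) ranges over all histories.

We remove both restrictions and determine the optimal rate. Theorem 1 gives the bound in the abstract. It does not involve the numbers of states, actions or observations, and it has no logarithm of $\epsilon$ or $1-\gamma$. Theorem 2 gives a matching lower bound for efficient agents, jointly in $K$, $N$, $\epsilon$ and $\gamma$. Thus a fixed hidden variable costs the logarithm of its number of values, while a moving one costs the number of its initial values. Theorem 3 shows that our one restriction on the reward cannot be dropped.

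The algorithm solves at most $K$ ordinary MDPs per step. They use a median of the candidate dynamics and a clipped bonus for disagreement with that median.

## II. Related Work

The near-Bayesian criterion is due to Kolter and Ng [4]. Their algorithm and BOLT [5] treat independent Dirichlet priors with known rewards, and BOLT makes $\tilde O(|S||A|/(\epsilon^2(1-\gamma)^4))$ mistakes. Those continuous priors lie outside the finite model studied here. Bayes-CPACE [6] allows a finite set of latent MDPs, with a bound that depends on a covering number of the reachable belief space.

A second line of work compares the agent with the optimal policy of the true environment [7], [8], [9]. The closest result is that of Lattimore, Hutter and Sunehag [9] for arbitrary finite classes. Applied to our $KN$ hypotheses, it gives $\tilde O(KN/(\epsilon^2(1-\gamma)^3))$, and linear dependence on the class size is necessary for their criterion. It requires observed rewards. For the Bayesian criterion we replace $N$ by $\ln(eN)$, remove the additional logarithms, and allow hidden rewards.

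Deterministic POMDPs have been studied with noiseless observations [10] or a deterministic initial state [11]. Informative observations permit quasipolynomial-time planning [12]. We make none of these assumptions.

Several of our tools are borrowed. Charging losses to a decrease in entropy follows [13], [14], and sums of square roots of prior weights appear in work on Bayesian consistency [15]. The median is the metric median of Nemirovski and Yudin, as developed in [16]. Lemma 5(i) is a two-sided form of Hellinger subadditivity [17], [18]. Its product expression is the kind of "first mark" probability that Huang and Cheng [19] use as a bonus. Keeping the better of two policies is policy switching [20]. The lower bounds use the hardness of clique [21], [22], polynomial fingerprints, the second-moment method for mixtures, and the powering construction of [23].

## III. POMDP-lite

### A. Definition

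As in [1], we merge the visible state and the latest observation into one observed state $s\in S$. The hidden state has a fixed part $\xi\in\Xi$, with $|\Xi|=N$, and a moving part $z\in Z$. These sets and the action set $A$ are finite. Action $a_t$ produces
$$s_{t+1}\sim T(\cdot\mid \xi,z_t,s_t,a_t),\qquad z_{t+1}=f(z_t,s_t,a_t),$$
and the reward is $R_t=R(\xi,s_t,a_t,s_{t+1})\in[0,1]$. The discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$.

The initial value $z_0$ is one of $z_0^1,\dots,z_0^K$. Its index $j$ and the parameter $\xi$ are drawn from an arbitrary known joint prior $b_0$. The history determines the current value $z_t^j$ for each $j$, so the belief $b_t$ is a distribution on pairs $(j,\xi)$. The constant case emphasized in [1] is $K=1$.

As usual in a POMDP, the agent sees only $s_0,s_1,\dots$ and its own actions. An observed reward is modeled as a component of $s_{t+1}$, and its distribution may then depend on $z_t$. The only POMDP-lite models left out are those in which an *unobserved* reward depends on a *moving* variable.

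Let $\mathcal F_t$ be generated by the history up to $s_t$ and the agent's random bits before step $t$. All probabilities include the draw from $b_0$.

**Definition 1.** The value of an agent $\mathcal A$ at step $t$ is
$$V_t^{\mathcal A}=\mathbb E\Big[\sum_{m\ge0}\gamma^mR_{t+m}\,\Big|\,\mathcal F_t\Big].$$
The Bayes-optimal value $V_t^*$ is the supremum of this quantity over all history-dependent policies used from step $t$ on. Step $t$ is a *mistake* if $V_t^{\mathcal A}<V_t^*-\epsilon$.

An agent is *efficient* if it is a randomized algorithm that receives $\epsilon$ and the model as rational tables, and spends time polynomial in the input length, $H$, $1/\epsilon$ and $t$ on step $t$.

### B. Transformation to a Set of Internal Reward MDPs

For distributions $p,q$, put
$$h(p,q)=1-\sum_x\sqrt{p(x)q(x)},\qquad \Delta(p,q)=\frac12\sum_x\frac{(p(x)-q(x))^2}{p(x)+q(x)},$$
with $0/0=0$. We use the standard facts that $h=\frac12\|\sqrt p-\sqrt q\|_2^2$ is convex, and that
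$$\mathrm{TV}\le\sqrt{2h},\qquad 2h\le \mathrm{KL},\qquad h\le\Delta\le2h.$$
The advantage of $\Delta$ is that it can be computed exactly.

Fix the current belief $b$. Let $p_j=\sum_\xi b(j,\xi)$, and ignore indices with $p_j=0$. Let $i$ maximize $p_i$. Define
$$\Phi=\Big(\sum_j\sqrt{p_j}\Big)^2,\qquad \alpha_j=1+\frac1{Kp_j}+\frac1{\sqrt{p_j\Phi}}.$$
Then $\sum_jp_j\alpha_j\le3$. We measure the remaining uncertainty by
$$\Psi(b)=K\sum_jp_j\,\mathrm{Ent}\big(b(\cdot\mid j)\big)+\Phi,\qquad 0\le\Psi(b)\le K\ln(eN),\tag{2}$$
where Ent is Shannon entropy in nats.

**Definition 2 (Median dynamics).** Fix $(z,s,a)$ and write $T_\xi=T(\cdot\mid\xi,z,s,a)$. Let $\kappa_\xi$ be the least $\kappa$ such that
$$\Pr_{\xi'\sim b(\cdot\mid i)}\big[\Delta(T_\xi,T_{\xi'})\le\kappa\big]>\tfrac12 .$$
Set $T^\circ(\cdot\mid z,s,a)=T_{\xi^\circ}$, where $\xi^\circ$ minimizes $\kappa_\xi$. The choice of $\xi^\circ$ may vary with $(z,s,a)$.

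**Definition 3 (Reward bonus).** For each $j$, let
$$c_j(s,z,z',a)=\mathbb E_{\xi\sim b(\cdot\mid j)}\min\Big\{1,\;H\,h\big(T(\cdot\mid\xi,z',s,a),\,T^\circ(\cdot\mid z,s,a)\big)\Big\}.$$

Our parameters are
$$\eta=\frac{\epsilon}{6H},\qquad \beta=\frac{24}{\eta}+3H,\qquad\lambda=2^{16}\beta .$$
The *internal reward MDP* $M_j$ has states $(s,z,z')$, discount $\gamma$, and start state $(s_t,z_t^i,z_t^j)$. Action $a$ draws $s'\sim T^\circ(\cdot\mid z,s,a)$, moves to $(s',f(z,s,a),f(z',s,a))$, and pays
$$\mathbb E_{\xi\sim b}R(\xi,s,a,s')+\frac{\beta}{\alpha_j}\,c_j(s,z,z',a).$$
A policy for $M_j$ can be run in the real system, because the agent can track $z^i$ and $z^j$.

### C. Algorithm

A *rollout* of a policy $\pi$ from the current history, with time renumbered from zero, is
$$\omega=(s_0,a_0,\dots,s_\tau,a_\tau,s_{\tau+1}),$$
where $\tau$ is independent and $\Pr(\tau=m)=(1-\gamma)\gamma^m$. Let $b'$ be the posterior after $\omega$. With the hidden variables drawn from $b$, define
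$$v^\pi=\mathbb E R(\xi,s_\tau,a_\tau,s_{\tau+1}),\qquad G^\pi=\Psi(b)-\mathbb E\Psi(b'),\qquad U(\pi)=v^\pi+\lambda G^\pi.\tag{3}$$
Thus $Hv^\pi$ is the Bayesian value of $\pi$. We write $U_t$ for $U$ evaluated at the history of step $t$.

> **Algorithm 1.** Let $\pi_{-1}$ play a fixed action. For $t=0,1,\dots$:
>
> 1. Build the MDPs $M_j$ from $b_t$. By value iteration, find an index $j$ and a policy $\hat\pi_t$ whose value in $M_j$ is within $H\eta$ of the best over all indices and policies.
> 2. Estimate $U_t(\pi_{t-1})$ and $U_t(\hat\pi_t)$ by simulation, each with mean absolute error at most $\eta/(2H)$. Let $\pi_t$ be the policy with the larger estimate.
> 3. Execute one action of $\pi_t$. Update the belief and each $z^j$.

This agent is efficient. Each $M_j$ has $|S||Z|^2$ states. By (3), $U_t(\pi)$ is the mean of a variable that can be simulated and is bounded in absolute value by $1+\lambda K\ln(eN)$. Polynomially many rollouts therefore suffice. The tolerances in steps 1 and 2 absorb rounding and the truncation of $\tau$. The running time depends on $t$ only through the bit length of the exact posterior.

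## IV. Analysis

We first state the guarantee and then derive it from three lemmas. The lemmas are proved in the Technical Proofs at the end.

### A. Sample Complexity

**Theorem 1.** *For every model of Section III-A and every $\epsilon\in(0,1]$, the expected number of mistakes of Algorithm 1 is at most $2^{26}\,\Psi(b_0)/(\epsilon^2(1-\gamma)^3)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, we have $V_t^{\mathcal A}\ge V_t^*-\epsilon$ for all but*
$$O\!\left(\frac{K\ln(eN)}{\epsilon^2(1-\gamma)^3}\,\ln\frac2\delta\right)$$
*steps. The implied constant is absolute.*

For constant hidden variables, $\Psi(b_0)$ is one plus the entropy of the prior.

The rate in $\epsilon$ improves when distinct dynamics are well separated. This includes the deterministic case treated in [1], where (1) has the factor $|S||A|$.

**Corollary 1.** *Suppose that, for each $(s,a)$, any two of the distributions $T(\cdot\mid\xi,z,s,a)$ are equal or satisfy $h\ge1-\gamma$. Then with probability at least $1-\delta$, Algorithm 1 with $\beta=3H$ makes $O\big(K\ln(eN)\ln(2/\delta)/(\epsilon(1-\gamma)^3)\big)$ mistakes.*

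### B. Proof of Theorem 1

Fix a history and a history-dependent policy $\pi$. Let $Q$ be the law of its rollout under the dynamics $T^\circ(\cdot\mid z^i,s,a)$. Put
$$r^\pi=\mathbb E_Q\,\mathbb E_{\xi\sim b}R(\xi,s_\tau,a_\tau,s_{\tau+1}),\qquad B_j^\pi=\mathbb E_Q\,c_j(s_\tau,z^i_\tau,z^j_\tau,a_\tau),\qquad B^\pi=\max_j\frac{B_j^\pi}{\alpha_j}.$$
The value of $\pi$ in $M_j$ is $H(r^\pi+\beta B_j^\pi/\alpha_j)$. Hence step 1 maximizes $r^\pi+\beta B^\pi$ to within $\eta$.

The first lemma says that the bonus covers the error made by planning with the median dynamics.

**Lemma 1 (Accuracy).** *Every policy satisfies $|v^\pi-r^\pi|\le\eta+\beta B^\pi$.*

The second says that a bonus earned in an internal MDP is matched by learning in the real system, with no loss in the horizon.

**Lemma 2 (Information).** *Every policy satisfies $B^\pi\le2^{15}G^\pi$. Moreover, $\Psi(b_t)$ is a supermartingale under every agent.*

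Together they make the new policy optimistic for the objective $U$.

**Lemma 3 (Optimism).** *At every step, $U_t(\hat\pi_t)\ge V_t^*/H-3\eta$.*

*Proof of Theorem 1.* Write $\Psi_t=\Psi(b_t)$ and
$$\tilde R_t=R_t/H+\lambda(\Psi_t-\Psi_{t+1}).$$
Since $\Pr(\tau\ge m)=\gamma^m$, the quantity $U_t(\pi)$ is the expected discounted sum of $\tilde R$ when $\pi$ is followed from step $t$.

Let $\bar U_t=\mathbb E[U_t(\pi_t)\mid\mathcal F_t]$. The choice in step 2 loses at most the sum of the two absolute estimation errors, so
$$\bar U_t\ge\max\{U_t(\pi_{t-1}),U_t(\hat\pi_t)\}-\eta/H.\tag{4}$$
The Bellman identity for $\pi_t$, followed by (4) at step $t+1$, gives
$$\bar U_t=\mathbb E[\tilde R_t+\gamma U_{t+1}(\pi_t)\mid\mathcal F_t]\le\mathbb E[\tilde R_t+\gamma\bar U_{t+1}\mid\mathcal F_t]+\eta/H .$$
All terms are bounded, so iteration yields
$$\bar U_t\le V_t^{\mathcal A}/H+\lambda g_t+\eta,\qquad g_t=\mathbb E\Big[\sum_{m\ge0}\gamma^m\psi_{t+m}\,\Big|\,\mathcal F_t\Big],$$
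where $\psi_t=\Psi_t-\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\ge0$. By (4) and Lemma 3, $\bar U_t\ge V_t^*/H-4\eta$. Therefore
$$(V_t^*-V_t^{\mathcal A})/H\le5\eta+\lambda g_t .$$
Since $\epsilon/H=6\eta$, every mistake has $g_t>\eta/\lambda$.

For any stopping time $\nu$, on the event $\nu<\infty$,
$$\mathbb E\Big[\sum_{t\ge\nu}g_t\,\Big|\,\mathcal F_\nu\Big]\le H\,\mathbb E\Big[\sum_{t\ge\nu}\psi_t\,\Big|\,\mathcal F_\nu\Big]\le H\Psi_\nu .$$
The conditional expected number of mistakes from $\nu$ on is thus at most
$$\frac{H\lambda}{\eta}\,\Psi_\nu\le\frac{2^{26}H^3}{\epsilon^2}\,\Psi_\nu,\tag{5}$$
where we used $\beta\le147H/\epsilon$. Taking $\nu=0$ proves the first claim.

Let $m_0=\lceil2^{27}K\ln(eN)H^3/\epsilon^2\rceil$. By (2), (5) and Markov's inequality, the conditional probability of $m_0$ or more mistakes from any stopping time on is at most $1/2$. Whether step $t$ is a mistake is determined by $\mathcal F_t$, so we may apply this just after every $m_0$-th mistake. The probability of $\ell m_0$ or more mistakes is then at most $2^{-\ell}$. Take $\ell=\lceil\log_2(1/\delta)\rceil$. ∎

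## V. Lower Bounds

The Bayes-optimal policy makes no mistakes, so any lower bound must be computational. We assume the *randomized exponential time hypothesis* (rETH): for some $\delta_0>0$, no bounded-error randomized algorithm decides 3-SAT on $m$ variables in time $O(2^{\delta_0m})$.

**Theorem 2.** *Assume rETH and fix an efficient agent. There are constants $c>0$ and $C_0$, and an infinite set $\mathcal N$ of powers of two, with the following property. Let $H\ge C_0$ and $1/\epsilon$ be positive integers, and suppose that either*

*(a) $K\ge C_0$ and $N$ is any power of two, including $N=1$; or*

*(b) $K\ge1$, $N\in\mathcal N$ and $N\ge(H/\epsilon)^{13}$.*

*Then on some model with these parameters and a uniform prior, with probability at least $1/2$, the number of mistakes is at least*
$$c\,\frac{K\ln(eN)}{\epsilon^2(1-\gamma)^3}.$$

With $N=1$, part (a) concerns observed rewards. With $K=1$, part (b) shows that the exponent of $\epsilon$ cannot be lowered for constant hidden variables, even at the price of arbitrary powers of $\ln N$ and $H$.

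**Theorem 3.** *Assume rETH, and allow the unobserved reward to depend on $z_t$. Then no efficient agent has a mistake bound that is polynomial in the input length and $H$ and holds with probability $2/3$, even for $N=1$ and $\epsilon=1$.*

### A. Common Construction

We use the following standard consequence of rETH [21], [22].

**Lemma 4.** *For every $C$ there is $k\ge3$ such that no randomized $O(n^C)$-time algorithm finds a $k$-clique, with probability at least $1/2$, in every sufficiently large $n$-vertex $k$-partite graph that has one.*

*Proof.* By sparsification [21], rETH also holds when $m$ counts clauses. Split the clauses into $k$ nearly equal groups. For each group, create a vertex for each satisfying assignment to its variables. Join consistent assignments from different groups. The $k$-cliques correspond to satisfying assignments of the formula, and $n\le k\,8^{\lceil m/k\rceil}$. A large $k$ gives a contradiction. ∎

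Label the vertices of such a graph $1,\dots,n$. Each model below runs in rounds of a fixed length $D\in[H,2H]$, with a clock in the observed state. Early in each round the agent names vertices or edges. An illegal name is read as a fixed legal one. Each of the last $H$ steps pays $\frac12+X$, where $X\in[-\frac12,\frac12]$ is the *score* of the round. Other steps pay zero.

For each model we specify a number $L$ of rounds. Let $\mathcal C$ be the event that the agent names a $k$-clique in one of the first $L$ rounds.

In Sections V-B and V-C, the number of models per graph, their sizes, and $DL$ are all $O_k(n^{C_1})$ for an absolute constant $C_1$. Simulating the agent $n$ times on every model therefore takes time $O_k(n^C)$, where $C$ does not depend on $k$. Choose $k$ for this $C$ by Lemma 4.

If some model has $\Pr(\mathcal C)\ge1/n$, the simulations find a clique with probability at least $1-1/e$. This exceeds $1/2$ even after rounding the sampling probabilities. Hence there are arbitrarily large *hard graphs*, which contain a clique and satisfy
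$$\Pr(\mathcal C)<1/n\quad\text{in each of their models.}\tag{6}$$
Take $C_0\ge10^4k^2$ so large that each bias $\mu$ defined below is at most $1/(32k^4)$ whenever $H\ge C_0$.

For a step $t$ in round $\rho$, consider the policy that follows the agent to the end of that round and then always plays a fixed clique. Write $X^*$ for its scores. Since $\gamma^{2H}\ge1/16$, comparison with this policy gives
$$V_t^*-V_t^{\mathcal A}\ge\frac H{256}\sum_{m\ge1}\gamma^{D(m-1)}\Big(\mathbb E[X^*_{\rho+m}\mid\mathcal F_t]-\mathbb E[X_{\rho+m}\mid\mathcal F_t]\Big).\tag{7}$$
(If the sum is negative, the inequality is trivial.)

### B. Proof of Theorem 2(a)

**The model.** We build a model for all admissible $K,N,H,1/\epsilon\le n$. Let $\mu=2^{11}\epsilon/H$, write $N=2^d$, and let $\xi$ be uniform in $\mathbb F_2^d$. Choose a prime $q\in(n,2n]$.

In the first $\binom k2$ steps of a round, the agent names one edge for each pair of parts. These edges form a clique exactly when, in each part, the $k-1$ named endpoints coincide. Let $e_1,\dots,e_{k(k-2)}\in\mathbb F_q$ be the differences between consecutive endpoints named in the same part.

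The moving variable holds the index $j\in\{1,\dots,K\}$ and an accumulator in $\mathbb F_q$, which is zero at the start of each round. The accumulator computes $\sum_l e_lj^{\,l-1}$. This is possible because the sum is linear in the endpoint labels, so each step adds a function of $j$, the clock and the action. Say that $j$ *passes* if the result is zero. For a clique every $j$ passes. Otherwise the polynomial is nonzero, and fewer than $k^2$ indices pass.

The next step draws a uniform $u\in\mathbb F_2^d$ and a sign $Y$ whose conditional mean is
$$\mu\,(-1)^{\langle\xi,u\rangle}\,\mathbf 1[j\text{ passes}].$$
Both $u$ and $Y$ are stored in the observed state. The score is $X=\frac12Y(-1)^{\langle\xi,u\rangle}$.

The expected score is $\mu/2$ if the true index passes, and zero otherwise. All terms in (7) are therefore nonnegative. Its first term shows that the gap is at least $H\mu/1024=2\epsilon$ whenever
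$$\Pr(\text{the true index passes in the next round}\mid\mathcal F_t)\le\tfrac12.\tag{8}$$

**The true index rarely passes.** Set
$$n_0=\big\lfloor\mu^{-2}\ln(1+N/100)\big\rfloor,\qquad L=\big\lfloor Kn_0/(100k^2)\big\rfloor\ge100\,n_0 .$$
Consider the transcript of $L$ rounds. Let $P_0$ be its law when every $Y$ is unbiased. Let $P_j'$ be its law with index $j$ and uniform $\xi$, modified so that only the first $n_0$ passes of $j$ produce a bias.

Given $\xi$, the likelihood ratio of $P'_j$ to $P_0$ is
$$\Lambda_\xi=\prod_{\rho\le L}\big(1+\mu\,\iota_\rho Y_\rho(-1)^{\langle\xi,u_\rho\rangle}\big).$$
Here $\iota_\rho\in\{0,1\}$ is determined before $(u_\rho,Y_\rho)$ is drawn, and $\sum_\rho\iota_\rho\le n_0$. Under $P_0$, the $\rho$-th factor of $\Lambda_\xi\Lambda_{\xi'}$ has conditional mean $1+\mu^2\iota_\rho\mathbf 1[\xi=\xi']$. Thus $\mathbb E_0\Lambda_\xi\Lambda_{\xi'}=1$ for $\xi\ne\xi'$, and $\mathbb E_0\Lambda_\xi^2\le(1+\mu^2)^{n_0}$. It follows that
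$$\chi^2(P_j'\,\|\,P_0)\le\frac{(1+\mu^2)^{n_0}-1}{N}\le\frac1{100},\qquad \mathrm{TV}(P_j',P_0)\le\frac1{20}.$$

Let $\mathcal E_j$ be the event that, within the $L$ rounds, $j$ passes $n_0$ times before any clique is named. This event is decided before the modification takes effect. Its true probability given $j$ is therefore $P_j'(\mathcal E_j)$. Every transcript lies in at most $k^2L/n_0$ of these events, so
$$\frac1K\sum_jP_j'(\mathcal E_j)\le\frac{k^2L}{Kn_0}+\frac1{20}\le0.06 .$$
On a hard graph with $n\ge100$, the expected number of passes of the true index is consequently at most
$$n_0+(0.06+1/n)L\le0.08L\le(L-1)/8.\tag{9}$$

Among the $D(L-1)$ steps of the first $L-1$ rounds, the expected number that violate (8) is at most $D(L-1)/4$. By Markov's inequality, with probability at least $1/2$, at least half of these steps are mistakes. Finally,
$$D(L-1)/2=\Omega_k\big(HK\ln(eN)/\mu^2\big)=\Omega_k\big(K\ln(eN)H^3/\epsilon^2\big).$$
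Hard graphs are arbitrarily large, so every parameter choice in (a) is covered. ∎

### C. Proof of Theorem 2(b)

By (a), we may assume $K<C_0$ and absorb $K$ into $c$. The moving variable will have no effect.

**The model.** Let $N=2^d$ be the power of two in $[n^{12},2n^{12})$. Let $\mathcal N$ consist of these values for sufficiently large hard graphs. The hypothesis of (b) then gives $H/\epsilon\le n$, and we build a model for every such choice. Put
$$\mu=2^{k+12}k^2\epsilon/H\ge1/n,\qquad L=\big\lfloor\ln N/(10k\mu^2)\big\rfloor .$$
Identify $\mathbb F_2^d$ with the field $\mathbb F_N$, and let $\xi$ be uniform. A round begins as follows.

1. A uniform $u\in\mathbb F_N$ is drawn and observed. It gives each vertex $x$ the hidden sign $\sigma(x)=(-1)^{\langle\xi,u^x\rangle}$.
2. For $l=1,\dots,k$, the agent names a vertex $x_l$ in part $l$ and observes a sign $Y_l$ with conditional mean $\mu\sigma(x_l)$.
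3. A uniformly random pair of parts is shown, and the agent names an edge $\{w,w'\}$ between them.

The score is $X=\frac14(\sigma(w)+\sigma(w'))$ if every $Y_l$ equals $+1$, and zero otherwise. The observed state stores the clock, $u$, the latest $Y_l$, whether all signs so far were $+1$, the pair, and the edge. It does not store $x_1,\dots,x_k$, so the exponent of the model's size does not depend on $k$.

**The expected score.** Let $b$ be the posterior of $\xi$ at the start of a round. Define
$$\theta(u)=\max_{1\le|J|\le2}\Big|\mathbb E_{\xi\sim b}\prod_{x\in J}\sigma(x)\Big|,$$
where $J$ ranges over sets of vertices. The inner expectation is $\hat b(\sum_{x\in J}u^x)$, where $\hat b(y)=\sum_\xi b(\xi)(-1)^{\langle\xi,y\rangle}$. The nonconstant polynomial $\sum_{x\in J}u^x$ takes each value at most $n$ times. Parseval's identity gives $\sum_y\hat b(y)^2=N\|b\|_2^2$. Summing over at most $n^2$ sets $J$, we obtain
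$$\mathbb E_u\,\theta(u)^2\le n^3\|b\|_2^2 .$$

Now fix any policy, its random bits, $u$ and the pair of parts. These determine the names $x_1,\dots,x_k,w,w'$ that it would give if all signs were $+1$. For these names, let $W\in\{0,1,2\}$ count the endpoints $w,w'$ that lie in $\{x_1,\dots,x_k\}$. The conditional expected score is
$$2^{-k-2}\,\mathbb E_{\xi\sim b}\Big[(\sigma(w)+\sigma(w'))\prod_l(1+\mu\sigma(x_l))\Big].$$
The product differs from $1+\mu\sum_l\sigma(x_l)$ by at most $k^2\mu^2$. The expectation in this display therefore differs from $\mu W$ by at most $4\theta(u)+2k^2\mu^2$. Averaging, conditionally on the start of the round, gives
$$\big|2^{k+2}\,\mathbb EX-\mu\,\mathbb EW\big|\le4n^{3/2}\|b\|_2+2k^2\mu^2.\tag{10}$$
The policy that plays a clique has $W=2$. If $x_1,\dots,x_k$ is not a clique, the average of $W$ over pairs of parts is at most $2-2/k^2$.

**The posterior stays spread out.** Only the signs $Y_l$ change the belief. For one such update, let $\bar\sigma$ be the current posterior mean of $\sigma(x_l)$. Bayes' rule gives
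$$\mathbb E\,b'(\xi)^2=b(\xi)^2\Big(1+\frac{\mu^2(\sigma(x_l)-\bar\sigma)^2}{1-\mu^2\bar\sigma^2}\Big)\le(1+5\mu^2)\,b(\xi)^2 .$$
So $\|b_t\|_2^2$ is a submartingale whose mean after $L$ rounds is at most $e^{5k\mu^2L}/N\le N^{-1/2}$. Apply Doob's inequality to it and, using (6), to the martingale $\Pr(\mathcal C\mid\mathcal F_t)$. With probability at least $1/2$, throughout the first $L$ rounds,
$$\|b_t\|_2\le2n^{-3}\qquad\text{and}\qquad\Pr(\mathcal C\mid\mathcal F_t)\le4/n.\tag{11}$$

**Counting mistakes.** Suppose that (11) holds at a step $t$ in round $\rho<L$. In the next round, the all-positive branch occurs with conditional probability at least $4^{-k}$. The probability that its vertices form a clique is thus at most $4^{k+1}/n\le1/2$. Hence the agent has $\mathbb E[W\mid\mathcal F_t]\le2-1/k^2$ in that round, and $W\le2$ in all later rounds.

Under any policy, one round multiplies each $b(\xi)$ by at most $((1+\mu)/(1-\mu))^k\le2$. At the start of round $\rho+m$ we therefore have $\|b\|_2\le2^{m+1}n^{-3}$. Since $\gamma^D\le1/e$,
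$$\sum_{m\ge1}\gamma^{D(m-1)}2^m\le8,\qquad\sum_{m\ge1}\gamma^{D(m-1)}\le2.$$
Apply (10) to both policies in (7). For large $n$ this gives
$$V_t^*-V_t^{\mathcal A}\ge\frac{H}{2^{k+10}}\Big(\frac\mu{k^2}-128\,n^{-3/2}-8k^2\mu^2\Big)\ge\frac{H\mu}{2^{k+11}k^2}=2\epsilon,$$
where we used $1/n\le\mu\le1/(32k^4)$. With probability at least $1/2$, all of the first $D(L-1)=\Omega_k(H^3\ln N/\epsilon^2)$ steps are mistakes. ∎

### D. Proof of Theorem 3

Use the model of Section V-B with $N=1$, $\mu=0$, $K=100k^2$ and $H=\max\{k^2,1024\}$. Change the score to $X=\mathbf 1[j\text{ passes}]-\frac12$.

Given an agent and a proposed polynomial bound, choose $C_2$ so that $L=n^{C_2}$ exceeds the bound for large $n$. The exponent $C_2$ does not depend on $k$, so we may then choose $k$ to obtain (6).

The transcript is now independent of $j$. In each of the first $L$ rounds, the true index thus passes with probability at most $1/100+1/n$. Its expected number of passes is again at most $(L-1)/8$. By (7), condition (8) gives a gap of at least $H/512\ge2$. The counting argument after (9) yields at least $D(L-1)/2\ge L$ mistakes with probability at least $1/2$. ∎

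## VI. Conclusion

For $\epsilon\le1$ and constant confidence, an efficient agent for POMDP-lite needs only $O(K\ln(eN)/(\epsilon^2(1-\gamma)^3))$ mistakes. Under rETH this is optimal up to a constant factor in the ranges of Theorem 2. The guarantee needs no monotonicity assumption. It covers the whole class except for unobserved rewards that depend on moving variables, where rETH rules out any polynomial guarantee.

We have not optimized the constants or tested the algorithm experimentally. Our lower bounds do not address the dependence on $\delta$, or the subclass with constant hidden variables and observed rewards. The running time is polynomial in the explicit tables, and an efficient version for large factored models remains open.

## Technical Proofs

### A. Comparing Two Rollout Laws

**Lemma 5.** *Let $P$ and $Q$ be the rollout laws of one policy under two history-dependent dynamics, with next-state distributions $p_t$ and $q_t$ at step $t$. Put*
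$$d_t=h(p_t,q_t),\qquad F=1-\prod_{t\le\tau}(1-d_t),\qquad B=\mathbb E_Q\min\{1,Hd_\tau\}.$$
*Then:*

*(i) $\frac14\mathbb E_PF\le h(P,Q)\le16\,\mathbb E_PF$, and likewise with $\mathbb E_Q$;*

*(ii) $B\le8\,h(P,Q)$;*

*(iii) $\mathrm{TV}(P,Q)\le\sqrt{32B}+HB$. The square-root term can be omitted if $d_t$ never lies in $(0,1/H)$.*

*Proof.* (i) Let $W_t=\prod_{m<t}(1-d_m)$, so that $F=\sum_{t\le\tau}W_td_t$. Let $M$ be the rollout law under the dynamics $\sqrt{p_tq_t}/(1-d_t)$, chosen arbitrarily when $d_t=1$. The policy and stopping probabilities are common to the three laws, so
$$\sqrt{P(\omega)Q(\omega)}=M(\omega)\,(1-F(\omega)).$$
Thus $h(P,Q)=\mathbb E_MF$. Pointwise we have $P+Q\le2M+(\sqrt P-\sqrt Q)^2$. Multiplying by $F\le1$ and summing gives
$$\mathbb E_PF+\mathbb E_QF\le4\,h(P,Q).$$

For the other direction, let $P(y)$ be the probability that the rollout begins with the prefix $y=(s_0,a_0,\dots,s_t,a_t)$, and define $Q(y)$ and $M(y)$ likewise. Then $\sqrt{P(y)Q(y)}=M(y)W_t$. Also,
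$$F\le1-(1-F)^2\le2\sum_{t\le\tau}W_t^2d_t .$$
Summing over prefixes of all lengths and using Cauchy–Schwarz,
$$h(P,Q)\le2\sum_y\sqrt{P(y)Q(y)}\,W_td_t\le2\sqrt{\mathbb E_PF\;\mathbb E_QF}\le4\sqrt{h(P,Q)\,\mathbb E_PF}.$$
This proves (i) for $P$, and the statement for $Q$ is symmetric.

(ii) Let $\tilde d_t=\min\{d_t,1/H\}$, and define $\tilde W_t$ and $\tilde F$ from $\tilde d$. In terms of the unstopped trajectory,
$$B=\mathbb E_Q\sum_t\gamma^t\tilde d_t,\qquad \mathbb E_Q\tilde F=\mathbb E_Q\sum_t\gamma^t\tilde W_t\tilde d_t .$$
On every trajectory,
$$\sum_t\gamma^t\tilde d_t(1-\tilde W_t)=\sum_m\tilde W_m\tilde d_m\sum_{t>m}\gamma^t\tilde d_t\le\sum_m\gamma^m\tilde W_m\tilde d_m .$$
Hence $B\le2\,\mathbb E_Q\tilde F\le2\,\mathbb E_QF\le8\,h(P,Q)$.

(iii) Let $P'$ use $p_t$ when $d_t<1/H$, and $q_t$ otherwise. By (i),
$$h(P',Q)\le16\,\mathbb E_Q\sum_{t\le\tau}\tilde d_t=16B.$$
Let $\mathcal J$ be the set of rollouts with $d_t\ge1/H$ for some $t\le\tau$. Then $Q(\mathcal J)\le H\,\mathbb E_Q\sum_{t\le\tau}\tilde d_t=HB$, and $P=P'$ outside $\mathcal J$. Therefore
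$$\mathrm{TV}(P,Q)=\sum_\omega\big(Q(\omega)-P(\omega)\big)_+\le Q(\mathcal J)+\mathrm{TV}(P',Q)\le HB+\sqrt{32B}.$$
If $d_t$ never lies in $(0,1/H)$, then $P'=Q$. ∎

In what follows, fix a history and a policy $\pi$, and let $Q$ be the median rollout law of Section IV-B. Let $P_{j\xi}$ be the true rollout law given $(j,\xi)$. Put
$$P_j=\mathbb E_{\xi\sim b(\cdot\mid j)}P_{j\xi},\qquad I_j=\mathbb E_{\xi\sim b(\cdot\mid j)}\mathrm{KL}(P_{j\xi}\,\|\,P_j).$$

### B. Proof of Lemma 1

By the definitions of $v^\pi$ and $r^\pi$,
$$v^\pi-r^\pi=\sum_{j,\xi}b(j,\xi)\,\big(\mathbb E_{P_{j\xi}}-\mathbb E_Q\big)R(\xi,s_\tau,a_\tau,s_{\tau+1}).$$
For fixed $\xi$ the reward is a function of the rollout with values in $[0,1]$. Each difference is thus at most $\mathrm{TV}(P_{j\xi},Q)$ in absolute value.

Apply Lemma 5(iii) to each pair $(P_{j\xi},Q)$. The average of the resulting quantities $B$ is $\sum_jp_jB_j^\pi\le3B^\pi$. By Jensen's inequality,
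$$|v^\pi-r^\pi|\le\sqrt{96B^\pi}+3HB^\pi\le\eta+(24/\eta+3H)B^\pi .\qquad\blacksquare$$

### C. Proof of Lemma 2

The median is chosen separately at each state. We first show that it is nevertheless a good center for whole rollouts, under every policy.

**Lemma 6.** $h(P_i,Q)\le2^{10}I_i$.

*Proof.* Throughout, $\xi$ and $\xi'$ are independent draws from $b(\cdot\mid i)$.

First fix $(z,s,a)$ and $\xi$. The $\Delta$-balls of radius $\kappa_\xi$ around $T_\xi$ and of radius $\kappa_{\xi^\circ}\le\kappa_\xi$ around $T^\circ$ both have mass above $1/2$, so they meet. The triangle inequality for $\sqrt h$ then gives $h(T_\xi,T^\circ)\le4\kappa_\xi$. By minimality of $\kappa_\xi$, we have $\Delta(T_\xi,T_{\xi'})\ge\kappa_\xi$ with probability at least $1/2$. Since $h\ge\Delta/2$,
$$\Pr_{\xi'}\Big[h(T_\xi,T_{\xi'})\ge\tfrac18\,h(T_\xi,T^\circ)\Big]\ge\tfrac12.\tag{12}$$

Now fix $\xi$ and a rollout. Let $d_t,W_t,F$ be as in Lemma 5 for the pair $(P_{i\xi},Q)$. Let $F_{\xi'}$ be the corresponding quantity for $(P_{i\xi},P_{i\xi'})$. Let $\iota_t$ indicate the event in (12) at $(z_t^i,s_t,a_t)$. Then
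$$F_{\xi'}\ge1-\prod_{t\le\tau}\Big(1-\frac{\iota_td_t}8\Big)=\sum_{t\le\tau}\frac{\iota_td_t}8\prod_{m<t}\Big(1-\frac{\iota_md_m}8\Big)\ge\frac18\sum_{t\le\tau}\iota_tW_td_t .$$
By (12), $\mathbb E_{\xi'}F_{\xi'}\ge F/16$. Take expectations under $P_{i\xi}$ and use both inequalities of Lemma 5(i):
$$h(P_{i\xi},Q)\le16\cdot16\cdot4\;\mathbb E_{\xi'}h(P_{i\xi},P_{i\xi'}).$$

The mean squared distance between two independent copies of a random vector is at most twice its mean squared distance to any fixed point. Applied to $\sqrt{P_{i\xi}}$, this gives
$$\mathbb E_{\xi,\xi'}h(P_{i\xi},P_{i\xi'})\le2\,\mathbb E_\xi h(P_{i\xi},P_i)\le I_i .$$
Finally, $h(P_i,Q)\le\mathbb E_\xi h(P_{i\xi},Q)$ by convexity. ∎

*Proof of Lemma 2.* Observing the rollout lowers the conditional entropy of $\xi$ given $j$ by $\sum_jp_jI_j$ in expectation. By Bayes' rule, the expected new value of $\Phi$ is $\sum_{j,l}\sqrt{p_jp_l}\sum_\omega\sqrt{P_j(\omega)P_l(\omega)}$. Hence
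$$G^\pi=K\sum_jp_jI_j+\sum_{j,l}\sqrt{p_jp_l}\;h(P_j,P_l),\tag{13}$$
and every term is nonnegative. The same identity for a single transition shows that $\Psi(b_t)$ is a supermartingale.

From (13), $I_j\le G^\pi/(Kp_j)$. Since $p_i\ge1/K$, we also have $I_i\le G^\pi$. For $j\ne i$, use $h(P_i,P_j)\le2h(P_i,P_l)+2h(P_j,P_l)$ and $p_j\le p_i$ to get
$$\sqrt{p_j\Phi}\;h(P_i,P_j)\le2\sum_l\Big(\sqrt{p_ip_l}\,h(P_i,P_l)+\sqrt{p_jp_l}\,h(P_j,P_l)\Big)\le2G^\pi .$$
The resulting bound on $h(P_i,P_j)$ is trivial for $j=i$.

Now apply Lemma 5(ii), the triangle inequality for $\sqrt h$ through $P_j$ and $P_i$, and Lemma 6:
$$\begin{aligned}B_j^\pi&\le8\,\mathbb E_{\xi\sim b(\cdot\mid j)}h(P_{j\xi},Q)\\&\le24\Big(\tfrac12I_j+h(P_j,P_i)+2^{10}I_i\Big)\\&\le24\Big(\frac1{2Kp_j}+\frac2{\sqrt{p_j\Phi}}+2^{10}\Big)G^\pi\le2^{15}\alpha_jG^\pi .\end{aligned}$$
Divide by $\alpha_j$ and maximize over $j$. ∎

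### D. Proof of Lemma 3

Write $\hat\pi=\hat\pi_t$. We use in turn Lemma 1, the choice of $\hat\pi$, Lemma 1 again, and Lemma 2. For every policy $\pi$,
$$v^\pi\le r^\pi+\beta B^\pi+\eta\le r^{\hat\pi}+\beta B^{\hat\pi}+2\eta\le v^{\hat\pi}+2\beta B^{\hat\pi}+3\eta\le U_t(\hat\pi)+3\eta .$$
Take the supremum over $\pi$. ∎

### E. Proof of Corollary 1

Each $T^\circ(\cdot\mid z,s,a)$ is one of the model's own distributions. By the separation hypothesis, Lemma 5(iii) therefore applies without its square-root term, and Lemma 1 holds with $\beta=3H$. The other arguments are unchanged. The factor $H\lambda/\eta$ in (5) is now $O(H^3/\epsilon)$, which gives the claim. ∎
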